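# Lifetime Treatment Planning under Ambiguity: When Intermediate Conservatism Makes APOMDPs Computable

Claude

*Autonomous unpublished manuscript*

Transplant recipients take medication for life, but the ambiguous partially observable Markov decision process (APOMDP) used to manage it is usually solved with a short horizon or a discount factor. Without either, even approximating the value of an ordinary POMDP is undecidable. We show that the APOMDP criterion, which puts weight $\lambda$ on the worst model in a "cloud" and $1-\lambda$ on the best, can remove this obstacle. Consider a finite, stationary APOMDP with rewards in $[0,1]$ and $0<\lambda<1$. (1) Suppose that, under every policy, *some* choice of models may end the process within $L$ periods. Then the $N$-period value of every policy converges at rate $N^{-1/(2^{L+1}-2)}$, whatever the terminal valuation. Such a condition is necessary for independence of the terminal valuation, and the exponent is optimal. (2) Suppose instead that the possible belief updates do not depend on the action, as holds for *every* cloud when a finite-state guideline is evaluated. Then the long-run average value exists, is approached at a polynomial rate, and can be approximated by an algorithm. Neither result assumes mixing or informative tests. For $\lambda=0$ and $\lambda=1$, both approximation problems remain undecidable under the same conditions.

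*Key words:* ambiguous POMDP; conservatism level; lifetime value; long-run average; random-turn game; decidability

## 1. Introduction

Boloori et al. (2018) use an APOMDP to balance organ rejection against diabetes during the first year after a kidney transplant. All later years enter through a lump-sum reward. This raises a basic question: can the horizon be extended until that reward no longer matters, and can the resulting value be computed? Three issues stand in the way.

**Disagreement about What Can Happen.** Mortality acts as a discount factor only if all models agree that it is positive. They need not agree. For example, a Kullback–Leibler ball of the kind used by Boloori et al. contains a transition row with a hazard $q$ deleted as soon as its radius reaches $-\log_2(1-q)$.

**Permanent Hidden Differences.** Disease may be irreversible, and tests may never separate some patient types. Beliefs therefore need not forget their starting point.

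**Impossibility Results.** The undiscounted value of a POMDP cannot be approximated by any algorithm (Madani et al. 2003). With an adversary, a long-run value may not even exist (Ziliotto 2016).

Boloori et al. remark that using the best model along with the worst adds little computational burden. We find that over a lifetime it can make an unsolvable problem solvable.

From the application perspective, we bound the error from truncating the horizon whenever the cloud allows the process to end. The bound holds for each policy separately, so it covers physicians who never learn which model is acting. We also show that the long-run average value of any finite-state guideline can be computed to any accuracy, for any cloud, if $0<\lambda<1$.

From the theory perspective, we obtain a class of two-player games with hidden states whose uniform value exists and is approximable, with no restriction on transitions or signals: those in which a coin decides who selects the next model. The main tool is a one-step inequality that controls *all* models in the cloud, including those that optimal play never selects.

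We review earlier work in §2 and give the model in §3. The main results are in §4, and their limits in §5. We conclude in §6. Appendix A contains all proofs.

## 2. Related Studies

**Studies on Ambiguous Decision-Making.** The APOMDP is due to Saghafian (2018). The solution method of Boloori et al. (2018) uses a finite horizon and a belief-independent worst model. We need neither. Latha et al. (2026) obtain complexity results for max-min POMDPs through an equivalence with partially observable games.

**Studies on Long-Run Values.** Ordinary POMDPs have a long-run value (Rosenberg et al. 2002). Approximation algorithms exist for revealing POMDPs (Asadi et al. 2026) and for reachability in posterior-deterministic POMDPs (Fijalkow et al. 2026). Both results concern one player. The closest two-player result is that of Chatterjee et al. (2026). Their Doeblin condition requires beliefs to reset under *all* strategies, and makes the value independent of the initial belief. Our conditions require no reset, and our value may depend on that belief.

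**Studies on Random-Turn Games.** A weighted average of a maximum and a minimum is the operator of a random-turn game. Uniqueness of its solutions is known on finite directed graphs (Lazarus et al. 1999) and for tug-of-war in length spaces (Peres et al. 2009, 2010). From this literature we borrow the use of variance to limit how long a player can stall. Theorem 1 is also close in spirit to the estimates for porous sets in Peres et al. (2009). Perturbing a subsolution by a convex function is a standard device (Barles and Busca 2001). Our state space is infinite, its moves are random and irreversible, and the average criterion has no prescribed boundary.

**Studies on Filters.** Low-rank limits of matrix products govern the ergodic behavior of filters (Kochman and Reeds 2006, Chigansky and van Handel 2010). Benoist et al. (2024) prove exponential attraction to "dark subspaces" for irreducible quantum trajectories. Our auxiliary Proposition 1 is a classical counterpart of that picture, proved in the form needed here.

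## 3. The Ambiguous POMDP Approach

### 3.1. The Problem Setting

At each visit, a physician selects a regimen. The patient's hidden state then changes, and a test result is recorded. As in Boloori et al. (2018), each model in the cloud yields its own updated belief and continuation value, and the worst and best of these values are averaged. All data are constant over time. In algorithmic statements, the data and $\lambda$ are rational.

### 3.2. The Elements of the Model

**Spaces:** The states $\mathcal S$, actions $\mathcal A$, models $\mathcal M$, and observations $\mathcal O$ are finite sets. Beliefs are row vectors in the simplex $\Pi$. We write $|\cdot|$ for the $\ell_1$ norm (for a matrix, the largest row norm) and $\|\cdot\|$ for the supremum norm of a function.

**Dynamics:** Each *letter* $c=(a,m,o)$ has a nonnegative matrix $K_c$, and $\sum_oK_{a,m,o}$ is stochastic. Boloori et al. have $K_{a,m,o}=P^a_mQ^{a,o}_m$. For a *word* $h$ of letters, $K_h$ is the product of their matrices. Its *probability* from $b$ is $|bK_h|$. When this is positive, the updated belief is $b\cdot h=bK_h/|bK_h|$. A set of beliefs is *invariant* if it is closed under all such updates.

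**Rewards and attitude:** The immediate reward is a column vector $r(a)\in[0,1]^{\mathcal S}$. For numbers $y_m$, let
$$H(y_m)=\lambda\min_m y_m+(1-\lambda)\max_m y_m .$$
For a bounded function $f$ on $\Pi$, define
$$E_{a,m}f(b)=\sum_o|bK_{a,m,o}|\,f\big(b\cdot(a,m,o)\big),\qquad A_af=H(E_{a,m}f),$$
$$Af=\max_aA_af,\qquad Tf(b)=\max_a\{b\,r(a)+A_af(b)\}.$$
Thus $T$ is the undiscounted APOMDP optimality operator.

**Policies:** A policy $\pi$ maps words to actions. It is *model-blind* if it ignores the model indices.

**Lifetime criterion:** Some states, such as death and rejection, are *terminal*, and the others are *live*. Entering a terminal state $s$ produces an observation unique to $s$, ends the process, and pays $R(s)\in[0,1]$. A *terminal valuation* $G$ assigns a number in $[0,1]$ to each history that is still live after $N$ periods. Starting from $R$ and $G$, evaluate each earlier history as its immediate reward plus $H$ of the expected next values under the action of $\pi$. For a live initial belief $b$, this gives $U_N^{\pi,G}(b)$. Maximizing over $\pi$ gives the usual finite-horizon APOMDP value.

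**Average criterion:** Here the process does not end, and absorbing states are ordinary states. Let $V_N=T^N0$ and $v_N=V_N/N$. For $\beta\in(0,1)$, let $V_\beta$ solve $V_\beta=T(\beta V_\beta)$, and put $v_\beta=(1-\beta)V_\beta$.

The function $v_N$ is also the value of a game. In each period, the maximizer chooses an action. The minimizer then chooses the model with probability $\lambda$, and otherwise the maximizer does. All moves and observations are public.

## 4. Structural Results

Throughout this section, $0<\lambda<1$.

**Convergence of Lifetime Values.** Our first condition asks only that the cloud allow the process to end.

**Condition 1 (Ending Is Possible).** There are $L\ge1$ and $p>0$ such that, for every live belief and policy, models can be chosen as a function of the history so that the process ends within $L$ periods with probability at least $p$.

For example, $L=1$ works if one model assigns positive mortality to every live state and regimen. The other models are unrestricted.

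**Theorem 1 (Lifetime Value).** *(i) Assume Condition 1, and let $k=2^{L+1}-2$. Every policy $\pi$ has a lifetime value $U^\pi$ such that*
$$\big|U_N^{\pi,G}(b)-U^\pi(b)\big|\le C\,N^{-1/k}$$
*for all $N\ge1$, all $G$, and all live $b$. The constant $C$ is computable from $(\lambda,L,p)$ alone.*

*(ii) Condition 1 is decidable, and valid $(L,p)$ can be computed when it holds. If it fails, there are $b$ and $\pi$ with $U_N^{\pi,1}(b)-U_N^{\pi,0}(b)=1$ for every $N$.*

Both the best and the worst model may keep the patient alive forever, so Theorem 1 does not follow from a contraction argument. Instead, if two valuations differ, a model that can end the process creates a spread between the best and worst continuation values. Spread produces variance, and a bounded value can accumulate only so much variance.

**Corollary 1 (Computation and Estimation Errors).** *Assume Condition 1. (i) The supremum of $U^\pi(b)$ over all policies, or over all model-blind policies, can be approximated to any accuracy. (ii) Suppose a second cloud, with the same index sets and rewards, satisfies Condition 1 with the same $(L,p)$, and $\sum_o|K_{a,m,o}-\tilde K_{a,m,o}|\le\zeta\le1$ for all $a,m$. Then $\|U^\pi-\tilde U^\pi\|\le C'\zeta^{1/(2k+1)}$ for every $\pi$, where $C'$ depends only on $(\lambda,L,p)$.*

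**Existence and Computability of the Long-Run Value.** We now drop the requirement that the process can end.

**Condition 2 (Common Updates).** For every action $a$ and every letter $c$ with $K_c\ne0$, some $K_{a,m,o}$ is a positive multiple of $K_c$.

Condition 2 holds in two useful cases.

- *Evaluation of a guideline.* If a finite-state guideline is fixed and its memory is included in the state, only one action remains. The condition then holds for every cloud.
- *Ambiguous adherence.* Start from any cloud, and let each observation also record the regimen taken. For every model $m$ and regimen $a'$, add a variant of $m$ in which the patient takes $a'$ with some small positive probability. The original models remain, so deviations need never occur.

**Theorem 2 (Long-Run Value).** *Assume Condition 2. There are a function $w$ on $\Pi$ and constants $C,\theta>0$, depending on the APOMDP, such that:*

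*(i) $\|v_N-w\|\le CN^{-\theta}$ and $\|v_\beta-w\|\le C(1-\beta)^\theta$.*

*(ii) Any stationary policy that is optimal for discount factor $\beta$ has $N$-period average value at least $w-C(1-\beta)^\theta$, for all $N\ge(1-\beta)^{-2}$.*

*(iii) A single algorithm, given such an APOMDP and $\delta>0$, approximates $w$ uniformly within $\delta$.*

*(iv) In the game of §3.2, $w$ is the uniform value. That is, for each initial belief and $\delta>0$, each player has one strategy that guarantees $w$ up to $\delta$ at all sufficiently long horizons.*

**Recurrent Beliefs.** The proof of Theorem 2 needs a substitute for terminal states. The next result supplies one, without using either condition.

**Proposition 1 (Approach to Recurrent Beliefs).** *There are a set $Z\subseteq\Pi$, which is a union of closed invariant sets called classes, and constants $L_0\ge1$ and $p_0>0$ with the following properties. Let $d(b)=\min\{|b-tz|:t\ge0,\ z\in Z\}$.*

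*(i) $0\le d\le1$, $E_{a,m}d\le d$, and $\operatorname{dist}(b,Z)\le2d(b)$.*

*(ii) From every $b$, some word $h$ of length at most $L_0$ and probability at least $p_0$ gives $d(b\cdot h)\le d(b)/2$.*

*(iii) For $b,b'$ in one class and $i\ge1$, there are words $h,h'$ with $|b\cdot h-b'\cdot h'|\le2^{1-i}$. They have length at most $L_0i$, and probability at least $p_0^{\,i}$ from $b$ and $b'$, respectively.*

## 5. Comparison with Other Attitudes and Limits of the Results

We first compare intermediate conservatism with the max-min and max-max benchmarks.

**Proposition 2 (Extreme Attitudes).** *Let $\lambda\in\{0,1\}$. No algorithm approximates $\lim_NU_N^{\pi,G}(b)$ within $1/10$, even with one action, constant $G$, and Condition 1 with $L=p=1$. No algorithm approximates $\lim_Nv_N(b)$ within $1/10$, even with one action, so that Condition 2 holds. Without Condition 2, the latter problem is undecidable for every $\lambda$.*

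Hence, under either condition, the corresponding approximation problem is solvable exactly when $0<\lambda<1$. The rate in Theorem 1 is also the best one that depends only on $(\lambda,L,p)$.

**Proposition 3 (Optimal Exponent).** *For every $\lambda\in(0,1)$ and $L\ge1$, there is $c>0$ with the following property. For every $N$, some APOMDP satisfying Condition 1 with constants $(L,1)$ has $|U_N^{\pi,G}(b)-U^\pi(b)|\ge cN^{-1/k}$ for some $\pi,G,b$.*

## 6. Conclusion

The conservatism level was introduced to describe physicians' attitudes. Under Conditions 1 and 2, it also determines whether undiscounted values can be computed. Any positive weights on both extreme models suffice, while neither extreme suffices alone.

Our study has some limitations. (1) The guarantees concern long horizons, and the constants are too large to guide a twelve-month plan. We give no running-time bound in Theorem 2(iii). (2) The optimal policies in Theorem 2 use model-dependent beliefs, as in the original APOMDP. For the average criterion, we evaluate model-blind finite-state guidelines but do not optimize over all of them. (3) The lifetime examples in §5 have only lump-sum rewards, as when the objective is the probability of an outcome.

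Future work could determine the complexity of the average problem and the best exponent in Theorem 2.

## Appendix A. Proofs

Constants denoted by $C$ may change from line to line.

### A.1. A One-Step Inequality

For functions $f,g,d$ from a set $\Omega$ to $[0,1]$, put
$$\psi=7-f^2-(2-g)^2-(1-d)^2\in[1,6],\qquad \Phi=(f-g)_+^2/\psi .$$
The next lemma shows that near-maximality of $\Phi$ passes to the successors under every model.

**Lemma 1.** *Let $0<\lambda<1$ and $u\in\Omega$. Let $E_m$, $m\in\mathcal M$, be expectations under finitely supported distributions on $\Omega$. Suppose that, for some $\rho,\varepsilon\ge0$,*
$$f(u)\le\rho+H(E_mf)+\varepsilon,\qquad g(u)\ge\rho+H(E_mg)-\varepsilon,\qquad \max_mE_md\le d(u).$$
*Suppose also that $\Phi\le\delta^2$ at $u$ and on all the supports, where $0<\delta\le1$. Put $x=1-\Phi/\delta^2$. Then, for every $m$,*
$$E_m\big[x+(d-d(u))^2\big]\le\frac C\delta\sqrt{x(u)+\varepsilon/\delta},$$
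*where $C\ge1$ is computable from $\lambda$.*

*Proof.* Let $\xi=x(u)+\varepsilon/\delta$. The left side is at most 2, so we may assume $\xi\le1/60$. Then $f(u)-g(u)\ge\delta/2$. Put
$$\bar f=H(E_mf),\quad \bar g=H(E_mg),\quad D=\bar f-\bar g,\quad \bar\psi=7-\bar f^2-(2-\bar g)^2-(1-d(u))^2 .$$
Convexity of the square gives
$$\bar f^2\ge f(u)^2-2\rho-2\varepsilon,\qquad (2-\bar g)^2\ge(2-g(u))^2+2\rho-4\varepsilon .$$
Thus $\bar\psi\le\psi(u)+6\varepsilon$. Also $D\ge f(u)-g(u)-2\varepsilon$. Hence $D^2/\bar\psi\ge\delta^2(1-15\xi)$ and $\delta/2\le D\le1$.

For any mixture $E$ of the $E_m$, Cauchy–Schwarz gives $(Ef-Eg)_+^2\le E\Phi\cdot E\psi$. Therefore
$$(1-15\xi)\,\frac{(Ef-Eg)_+^2}{D^2}\le(1-Ex)\,\frac{E\psi}{\bar\psi}.\tag{1}$$
Since $Ed\le d(u)$, we also have
$$E(1-d)^2\ge(1-d(u))^2+E(d-d(u))^2.\tag{2}$$

Let $m^+$ maximize $E_mf$, let $m^-$ minimize $E_mg$, and take $E=(1-\lambda)E_{m^+}+\lambda E_{m^-}$. Then $Ef=\bar f+\alpha$ and $Eg=\bar g-\alpha'$, where
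$$\alpha=\lambda\big(E_{m^-}f-\min_mE_mf\big)\ge0,\qquad \alpha'=(1-\lambda)\big(\max_mE_mg-E_{m^+}g\big)\ge0 .$$
Let $s=E_{m^+}f-E_{m^-}f$ and $s'=E_{m^+}g-E_{m^-}g$. The variance between the two models, together with (2), gives $E\psi\le\bar\psi-\lambda(1-\lambda)(s^2+s'^2)$. So (1) yields
$$(1-15\xi)(1+\alpha+\alpha')^2\le1-\lambda(1-\lambda)(s^2+s'^2)/6 .$$
Thus $\alpha+\alpha'\le C\xi$ and $s,s'\le C\sqrt\xi$. The ranges of $E_mf$ and $E_mg$ over $m$ are $s+\alpha/\lambda$ and $s'+\alpha'/(1-\lambda)$. Both are therefore at most $C\sqrt\xi$.

Now take $E=E_m$ for an arbitrary $m$. These range bounds, (1), and (2) give
$$1-C\sqrt\xi/\delta\le(1-E_mx)\Big(1+C\sqrt\xi-\tfrac16E_m(d-d(u))^2\Big).$$
The first factor lies in $[0,1]$, and the second lies in $[0,1+C\sqrt\xi]$. Bounding each in turn proves the claim. ∎

### A.2. Proofs of Theorem 1 and Corollary 1

*Values are bounded.* Fix $\pi,b,N,G$. Consider the finite tree of histories that are consistent with $\pi$ and have positive probability. Let $U$ be the value at its nodes, and let $y=\max U-U$. At every internal node $u$, we have $\lambda E_my\le y(u)+1$ for all $m$.

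Start at a maximizer of $U$, choose models as in Condition 1, and stop at a leaf. After $L$ steps, the expectation of $y$ is at most $L\lambda^{-L}$. With probability at least $p$ we are at a leaf, where $y\ge\max U-1$. Hence
$$0\le U\le B:=1+L\lambda^{-L}/p .$$

*Part (i).* Take two evaluations of $\pi$ from $b$, with horizons at least $N$ and arbitrary terminal valuations. Restrict them to depths at most $N$, divide by $B$, and call them $f$ and $g$. Lemma 1 applies at live nodes of depth less than $N$, with $d=0$ and $\varepsilon=0$.

Let $\delta_n^2$ be the maximum of $\Phi$ over nodes of depth at most $N-n$. Then $1\ge\delta_0\ge\delta_1\ge\cdots$. Suppose $n+L\le N$ and $\delta_{n+L}>0$, and set $\delta=\delta_n$. Start at a node attaining $\delta_{n+L}^2$, choose models as in Condition 1, and stay at the current node once the process ends. Let $x_j$ be the expectation of $x$ after $j$ steps.

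Where the process has ended, $f=g$ and $x=1$. Lemma 1 and Jensen's inequality therefore give
$$x_{j+1}\le(C/\delta)\sqrt{x_j},\qquad x_L\ge p .$$
Working backward, $x_0\ge p^{2^L}(\delta/C)^k=:c\,\delta^k$. Since $x_0=1-\delta_{n+L}^2/\delta_n^2$ and $k\ge2$,
$$\delta_{n+L}^{-k}\ge\delta_n^{-k}(1-c\,\delta_n^k)^{-k/2}\ge\delta_n^{-k}+c .$$
So $\delta_N\le(1+c\lfloor N/L\rfloor)^{-1/k}$. At the root, $f-g\le\sqrt6\,\delta_N$. Exchanging $f$ and $g$ shows that the values are Cauchy at the stated rate, with a limit independent of $G$.

*Part (ii).* Let $\mathcal W_0=\emptyset$. Put a nonempty set of live states in $\mathcal W_{j+1}$ if, for every action $a$, some letter $(a,m,o)$ either leads from it to a terminal state or maps it to a support in $\mathcal W_j$. These families increase and stabilize by $L=2^{|\mathcal S|}$.

Suppose all live singletons lie in $\mathcal W_L$. Given $b$ and $\pi$, choose $s$ with $b_s\ge1/|\mathcal S|$. Some word consistent with $\pi$, of length at most $L$, ends the process from $s$ with positive probability. Condition 1 thus holds with $p=q^L/|\mathcal S|$, where $q$ is the least positive entry of the matrices $K_c$.

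Otherwise, start from a singleton outside $\mathcal W_L$. Some policy keeps the support live and outside $\mathcal W_L$ forever, under every choice of models. Condition 1 then fails, and adding 1 to $G$ adds 1 to the value. ∎

*Proof of Corollary 1.* Each class contains finitely many $N$-period policies, so (i) follows from Theorem 1.

For (ii), take $G=0$ and extend values homogeneously to nonnegative vectors. By induction, a fixed policy's value with $n$ periods left is $(n+1)$-Lipschitz. Changing the cloud therefore adds at most $n\zeta$ to the error at the $n$th backward step. Hence $\|U^\pi-\tilde U^\pi\|\le2CN^{-1/k}+N^2\zeta$ for every $N$. For $\zeta>0$, take $N=\lceil\zeta^{-k/(2k+1)}\rceil$. ∎

### A.3. Proof of Proposition 1

Let $\mathcal K$ be the closure of $\{tK_h:t\ge0,\ h\text{ a word}\}$, where the empty word is allowed. It is closed under products. For $M\in\mathcal K$ with $bM\ne0$, write $b\cdot M=bM/|bM|$. The closure of an invariant set is invariant, and a closed invariant set is closed under these more general updates.

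Call row vectors *equivalent*, written $x\equiv x'$, if $xK_h\mathbf 1=x'K_h\mathbf 1$ for all $h$. Equivalence is preserved by limits and by right multiplication by $\mathcal K$.

A *frame* is a matrix $y$ whose rows $y_1,y_2,\dots$ are mutually equivalent beliefs. All rows of $yM$ have the same mass. So if $yM\ne0$, then $y\cdot M=yM/|y_1M|$ is a frame, and $(\omega y)\cdot M=\omega(y\cdot M)$ for every probability vector $\omega$.

We use two classical facts. A nonempty compact semigroup of matrices contains an idempotent (Numakura 1952). A nonnegative idempotent of rank $n$ is a product of two nonnegative matrices with inner dimension $n$ (Flor 1969).

**Lemma 2.** *For every belief $b$, there is a frame $X$ with linearly independent rows such that $Y=\{X\cdot M:M\in\mathcal K,\ XM\ne0\}$ is compact and:*

*(a) For some $M\in\mathcal K$, $b\cdot M$ is a convex combination of the rows of $X$.*

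*(b) For every $y\in Y$, there is $M_y\in\mathcal K$ with $yM_y=X$ whose rows lie in the cone generated by the rows of $X$. Moreover, $y'\cdot M_y=X$ for all $y'\in Y$ near $y$.*

*Proof.* Choose a minimal nonempty closed invariant subset $F$ of the closure of $\{b\cdot h\}$, and fix $z\in F$.

First we find a matrix after which observations say nothing more about the starting state. Let $\nu$ be the uniform belief. Over the compact set $\{M\in\mathcal K:|\nu M|=1\}$, maximize $|zM|$. Among the maximizers, choose $M$ with the largest Euclidean norm of $M\mathbf 1$. The identity is feasible, so $zM\ne0$.

Fix any finite sequence of actions and models. Summing over observations gives $M\mathbf 1=\sum_hMK_h\mathbf 1$. This is a convex combination of the row-sum vectors of the feasible matrices $MK_h/|\nu MK_h|$. By the two maximality properties, all these vectors equal $M\mathbf 1$. So $MK_h\mathbf 1$ is a multiple of $M\mathbf 1$ for every $h$.

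Rescale so that $|zM|=1$, and put $u=M\mathbf 1$. Then $zu=1$, $zM\in F$, and $xM\equiv(xu)\,zM$ for all $x$. By minimality of $F$, there are words $h_n$ with $(zM)\cdot h_n\to z$. The matrices $MK_{h_n}/|zMK_{h_n}|$ all have row sums $u$. They therefore have a limit point in
$$\mathcal G=\{W\in\mathcal K:\ xW\equiv(xu)z\text{ for all }x\}.$$
This set is a compact semigroup. Let $J$ be an idempotent of least rank in it.

Every $W\in J\mathcal GJ$ has an inverse in $J\mathcal GJ$, with $J$ as identity. Indeed, the closure of $\{W^i:i\ge2\}$ contains an idempotent $J'$ with $JJ'=J'J=J'$. Minimal rank forces $J'=J$. A limit point of the corresponding powers $W^{i-1}$ is the inverse.

Factor $J=\Theta X$ into nonnegative matrices of full rank, scaled so that the rows of $X$ are beliefs. Then $X\Theta=I$ and $XJ=X$, so every row of $X$ is equivalent to $z$. For $W\in J\mathcal GJ$, we have $XW=(XW\Theta)X$. The matrix $XW\Theta$ is stochastic and has a nonnegative inverse, so it is a permutation matrix.

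If $M'\in\mathcal K$ and $zM'J\ne0$, the definition of $\mathcal G$ gives $JM'J/|zM'J|\in J\mathcal GJ$. If $zM'J=0$, then $XM'J=0$. Hence, for every $M'\in\mathcal K$,
$$XM'J\text{ is a nonnegative multiple of a row permutation of }X.\tag{3}$$

The set $Y$ equals $\{XW:W\in\mathcal K,\ JW=W,\ W\mathbf 1=u\}$, so it is compact. For (a), choose $h$ with $b\cdot h$ close to $z$. Since $zJ\ne0$, we have $bK_hJ\neq0$, and $K_hJ$ is the required matrix.

For (b), let $y=X\cdot M'$. Since $z\cdot M'\in F$, minimality gives a word $h$ with $zM'K_hJ\ne0$. Let $W'$ be the inverse of $JM'K_hJ/|zM'K_hJ|$. A positive multiple $M_y$ of $K_hJW'$ satisfies $yM_y=X$ and $M_y=M_yJ$. The latter identity puts its rows in the required cone. By (3), $y'M_y$ is a multiple of a row permutation of $X$ for every $y'\in Y$. Near $y$, this permutation must be the identity. ∎

For a frame $X$ from Lemma 2, define
$$d_Y(x)=\min\{|x-\omega y|:\omega\ge0,\ y\in Y\}.$$
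This is the distance to a closed cone that every $K_c$ maps into itself.

*Local contraction.* Fix $y\in Y$. Choose a neighborhood of $y$ in $Y$ on which $y'M_y=t'X$ with $t'\ge1/2$. Suppose $b=\omega y'+e$, where $y'$ lies in this neighborhood, $\omega\ge0$, and $|e|=d_Y(b)$.

By Lemma 2(b), $bM_y=\omega'y'M_y$ for some $\omega'\ge0$. Then $t'(\omega'-\omega)X=eM_y$, and linear independence gives $|\omega'-\omega|\le C_y|e|$. Thus $e'=b-\omega'y'$ satisfies
$$e'M_y=0,\qquad |e'|\le(1+C_y)|e| .$$
Choose $K=tK_h$ with $|K-M_y|\le1/(8+8C_y)$. Then $d_Y(bK)\le|e'K|\le|e|/8$. Also $|bK|\ge1/4$ once $|e|$ is small enough. Hence $d_Y(b\cdot h)\le d_Y(b)/2$.

Finitely many such neighborhoods cover $Y$. So there is $\delta_Y>0$ such that, whenever $d_Y(b)<\delta_Y$, a word of bounded length halves $d_Y$, with probability bounded below.

*Parts (i) and (ii).* By Lemma 2(a), every belief has a word that leads into $\{d_Y<\delta_Y\}$ for some $Y$. The same word works on a neighborhood, with probability bounded below. By compactness of $\Pi$, finitely many words and sets $Y$ suffice.

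Let the classes be the sets $\omega Y$, for these $Y$ and all probability vectors $\omega$. Then $d=\min_Yd_Y$. If $z$ is a nearest point to $b$ in the cone over $Z$, then
$$E_{a,m}d(b)\le\sum_o|(b-z)K_{a,m,o}|\le d(b).\tag{4}$$
Normalizing $z$ gives the distance bound, which is trivial if $z=0$. This proves (i).

Let $\delta_*=\min_Y\delta_Y$. If $d(b)<\delta_*$, local contraction gives (ii). Otherwise, enter some $\{d_Y<\delta_Y\}$ and halve $d_Y$ until it is at most $\delta_*/2$. This takes a bounded number of steps, with probability bounded below.

*Part (iii).* On a small closed ball $\mathcal B$ of matrices around $X$, the map $\Gamma_M(y)=yM/(y_1M\mathbf 1)$ is smooth jointly in $y$ and in $M$ near $M_X$. By Lemma 2(b), we may assume that $\Gamma_{M_X}=X$ on $Y\cap\mathcal B$.

Take $K=tK_h$ close to $M_X$, so that $\Gamma_K-\Gamma_{M_X}$ is small in $C^1(\mathcal B)$. Then $y\mapsto y\cdot h$ maps $Y\cap\mathcal B$ into itself and is $1/2$-Lipschitz there. The probability of $h$ is bounded below on this set.

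By Lemma 2(b) and compactness, every $y\in Y$ enters $\mathcal B$ through a word of bounded length, with probability bounded below. For $b=\omega y$ and $b'=\omega y'$, follow these entry words by $i$ copies of $h$. Enlarging $L_0$ and reducing $p_0$ proves (iii). ∎

### A.4. Proof of Theorem 2

By Condition 2, there is $\eta\in(0,1]$ such that, for all $a,b,c$ and all nonnegative functions $x$,
$$\max_mE_{a,m}x(b)\ge\eta\,|bK_c|\,x(b\cdot c).\tag{5}$$
Let $d$ be as in Proposition 1.

**Lemma 3 (Comparison).** *Let $f,g:\Pi\to[0,1]$, $0<\varepsilon\le1$, and $\zeta\ge0$. Suppose that $f-g\le\zeta+4d$, and that every $b$ has an action $a$ with*
$$f(b)\le A_af(b)+\varepsilon,\qquad g(b)\ge A_ag(b)-\varepsilon .$$
*Then $f-g\le C(\zeta+\varepsilon^{\theta_0})$, where $\theta_0=2^{-L_0-3}$.*

*Proof.* Let $\delta^2=\sup\Phi$. Since $f-g\le\sqrt6\,\delta$, we may assume $\delta\ge\varepsilon^{\theta_0}$. Choose $b_0$ with $x(b_0)\le\varepsilon/2$, where $x=1-\Phi/\delta^2$. Let $b_0,b_1,\dots$ be the beliefs along the word from Proposition 1(ii). Each of its letters has conditional probability at least $p_0$.

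Put $\xi_0=x(b_0)+\varepsilon/\delta\le2\sqrt\varepsilon$, and for $j\ge1$ put
$$\xi_j=x(b_j)+\varepsilon/\delta+(d(b_j)-d(b_{j-1}))^2 .$$
Lemma 1 and (5) give $\xi_{j+1}\le(C/\delta)\sqrt{\xi_j}$. Hence, along the word,
$$\xi_j\le C\delta^{-2}\varepsilon^{2^{-L_0-1}}\le C\varepsilon^{2\theta_0}.$$
So $d$ changes by at most $C\varepsilon^{\theta_0}$ in total. The word halves $d$, and therefore $d(b_0)\le C\varepsilon^{\theta_0}$. Finally,
$$\delta/\sqrt2\le(f-g)(b_0)\le\zeta+C\varepsilon^{\theta_0}.\qquad ∎$$

*Step 1: Basic estimates.* Extend functions homogeneously to nonnegative vectors. The operator $T$ raises the Lipschitz constant of the extension by at most 1. So $v_N$ and $v_\beta$ are 1-Lipschitz, with values in $[0,1]$. From $Af\le Tf\le Af+1$ and $V_N\le V_{N+1}\le V_N+1$, we get
$$\|Av_N-v_N\|\le1/N,\qquad \|Av_\beta-v_\beta\|\le1-\beta .$$

*Step 2: Values on a class.* Let $F$ be closed and invariant, and let $f$ be 1-Lipschitz with $\|Af-f\|\le\varepsilon$. Let $x$ be either $\max_Ff-f$ or $f-\min_Ff$, and put $\gamma=\eta\min(\lambda,1-\lambda)$. By (5),
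$$\gamma\,|bK_c|\,x(b\cdot c)\le x(b)+\varepsilon\qquad(b\in F).\tag{6}$$
If $x(b)=0$ and $h$ has length $j$, iteration gives $|bK_h|\,x(b\cdot h)\le2\varepsilon\gamma^{-j}$.

When $F$ is a class, apply Proposition 1(iii) to a maximizer and a minimizer of $f$ on $F$. This gives
$$\max_Ff-\min_Ff\le4\varepsilon(\gamma^{L_0}p_0)^{-i}+2^{1-i}.$$
Taking $i$ to be a small multiple of $\log(1/\varepsilon)$ bounds this by $C\varepsilon^{\theta_1}$ for some $\theta_1\in(0,1]$, uniformly over classes.

By invariance, $\max_FV_N$ is subadditive and $\min_FV_N$ is superadditive in $N$. So $v_N$ converges on $F$ to a constant $w_F$, which lies in $[\min_Fv_N,\max_Fv_N]$ for every $N$. Next, $V_\beta=T(V_\beta-v_\beta)$ gives, on $F$,
$$V_\beta+\min_Fv_\beta\le TV_\beta\le V_\beta+\max_Fv_\beta .$$
Iterating shows that $w_F\in[\min_Fv_\beta,\max_Fv_\beta]$ as well.

*Step 3: Part (i).* Let $f,g$ be any two of the functions $v_N$ with $1/N\le\varepsilon$ and $v_\beta$ with $1-\beta\le\varepsilon$. Step 2 and the Lipschitz bounds give $|f-g|\le C\varepsilon^{\theta_1}+4d$. Apply Lemma 3 in both directions, using an action that attains $Af$ or $Ag$, respectively. This proves (i) with $\theta=\min(\theta_0,\theta_1)$. The limit $w$ is 1-Lipschitz and satisfies $Aw=w$.

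*Step 4: Part (ii).* Let $\pi$ be the stationary policy. Let $T^\pi$ and $A^\pi$ be the operators with the action fixed to $\pi(b)$, and put $g=(T^\pi)^N0/N$. Then
$$v_\beta\le A^\pi v_\beta+1-\beta,\qquad g\ge A^\pi g-1/N .$$
For a class $F$, let $d_F$ be the distance to the cone over $F$, and put $\ell=\min_Fv_\beta-2d_F$. Then $\ell\le v_\beta$, and $E_{a,m}\ell\ge\ell$ as in (4). So for $j\ge0$,
$$T^\pi(V_\beta+j\ell)\ge T^\pi(\beta V_\beta+(j+1)\ell)\ge V_\beta+(j+1)\ell .$$
Since $0\le V_\beta\le1/(1-\beta)$, it follows that $g\ge\ell-1/(N(1-\beta))\ge\ell-(1-\beta)$.

For each $b$, choose $F$ with $d_F(b)=d(b)$. Step 2 then gives $v_\beta-g\le C(1-\beta)^{\theta_1}+4d$. Lemma 3 and part (i) prove (ii).

*Step 5: Computable invariant sets.* We enlarge the classes to sets that an algorithm can describe. Let $\tau$ be a tuple of at most $|\mathcal S|$ nonempty subsets of $\mathcal S$. A word acts on each subset through the positive entries of its matrix. Let $Y_\tau$ consist of the frames whose tuple of row supports is obtained from $\tau$ by some word. Each $\omega Y_\tau$ is invariant.

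There are finitely many $\tau$, and each $Y_\tau$ is a computable semialgebraic set. Indeed, reachability of support tuples is a finite problem. Equivalence is a linear condition determined by the span of the vectors $K_h\mathbf 1$, and words of length less than $|\mathcal S|$ generate that span.

We claim that $w$ is constant on $\omega Y_\tau$ when $\tau$ is the support tuple of a frame $X$ from Lemma 2. Any $y\in Y_\tau$ has the same supports as some $X\cdot h$, so their entries agree within some factor $\kappa$. After any common update, they agree within $\kappa^2$.

Let $Y'$ be the closure of the set of updates of $y$. By compactness of $Y$, each $y'\in Y'$ satisfies
$$\kappa^{-2}y''\le y'\le\kappa^2y''\quad\text{for some }y''\in Y .$$
Put $M=M_{y''}$. The vectors $y'_iM$ and $(\kappa^2y''_i-y'_i)M$ lie in the cone of the rows of $X$ and sum to $\kappa^2X_i$. By linear independence, $y'_iM$ is a multiple of $X_i$. It is nonzero by the lower bound on $y'$. Thus $y'\cdot M=X$.

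It follows that every nonempty closed invariant subset of $\omega Y'$ contains $\omega X$. By (6) with $\varepsilon=0$, the maximizers of $w$ on $\omega Y'$ form such a subset, and so do the minimizers. Hence $w(\omega y)=w(\omega X)$, as claimed.

*Step 6: Part (iii).* Let $\tau$, $\omega$, and $y\in Y_\tau$ range over all possibilities, and define
$$\ell_{n,0}(b)=\max\Big\{0,\ \sup_{\tau,\omega,y}\Big[\inf_{\omega Y_\tau}v_n-|b-\omega y|\Big]\Big\},$$
$$u_{n,0}(b)=\min\Big\{1,\ \inf_{\tau,\omega,y}\Big[\sup_{\omega Y_\tau}v_n+|b-\omega y|\Big]\Big\},$$
$$\ell_{n,j+1}=\max(\ell_{n,j},A\ell_{n,j}),\qquad u_{n,j+1}=\min(u_{n,j},Au_{n,j}).$$
On any invariant set, $w$ lies between the infimum and supremum of $v_n$, by the subadditivity argument of Step 2. Since $w$ is 1-Lipschitz and $Aw=w$, we have $\ell_{n,j}\le w\le u_{n,j}$.

All these bounds are continuous and effectively semialgebraic. The first-order theory of the reals is decidable (Tarski 1951). The algorithm therefore searches over $(n,j)$ until it verifies $u_{n,j}-\ell_{n,j}<\delta$ on $\Pi$, and then returns $\ell_{n,j}$.

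It remains to show that it stops. Put $\zeta_n=\|v_n-w\|$. The frames $X\cdot h$ lie in $Y_\tau$ and are dense in $Y$. By Step 5, both $w-\ell_{n,0}$ and $u_{n,0}-w$ are at most $\zeta_n$ on $Z$, and hence at most $\zeta_n+4d$ everywhere.

The monotone limits as $j\to\infty$ obey the same bounds. They also satisfy $A\ell_{n,\infty}\le\ell_{n,\infty}$ and $u_{n,\infty}\le Au_{n,\infty}$. Apply Lemma 3 to $(w,\ell_{n,\infty})$ and $(u_{n,\infty},w)$, and let $\varepsilon\to0$. This gives
$$u_{n,\infty}-\ell_{n,\infty}\le C\zeta_n ,$$
which is less than $\delta$ for large $n$. The open sets $\{u_{n,j}-\ell_{n,j}<\delta\}$ then increase to $\Pi$. By compactness, one of them equals $\Pi$.

*Step 7: Part (iv).* From $\omega y$, repeating optimal $n$-period strategies guarantees the maximizer $\inf_{\omega Y_\tau}v_n$ in the long run. For fixed strategies, payoffs are linear in the initial belief. So the same strategy loses at most $|b-\omega y|$ when used from $b$.

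Thus the maximizer can guarantee $\ell_{n,0}$, up to any positive error. A player who can guarantee $f$ can also guarantee $Af$, by playing one period optimally for $Af$ and then continuing. Hence the maximizer can guarantee every $\ell_{n,j}$. In the same way, the minimizer can guarantee every $u_{n,j}$. Step 6 completes the proof. ∎

### A.5. Proof of Proposition 2

Madani et al. (2003) show that no algorithm distinguishes rational probabilistic automata that accept some word with probability above $2/3$ from those that accept every word with probability at most $1/3$. Let $\sigma$ be the supremum of the acceptance probabilities of a given automaton.

Build an APOMDP with one action whose live states are those of the automaton. Each input symbol is a model, which applies that symbol's transition matrix and reveals nothing. One more model sends accepting states to an observed absorbing state $\top$, and all other live states to an observed absorbing state $\bot$. Condition 1 holds with $L=p=1$, and Condition 2 holds trivially.

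Let $\lambda=0$. With no immediate rewards, $R(\top)=1$, $R(\bot)=0$, and $G=0$, the lifetime values tend to $\sigma$. For the average criterion, give reward 1 in $\top$ and 0 elsewhere. Then $v_N$ also tends to $\sigma$.

For $\lambda=1$, replace $R$ and $G$ in the first construction, and $r$ in the second, by one minus themselves. Both limits become $1-\sigma$. An approximation within $1/10$ would decide the promise problem in each case.

Finally, use the symbols and the stopping move as actions of a single model. Then $v_N\to\sigma$ for every $\lambda$. ∎

### A.6. Proof of Proposition 3

Let $1/\delta=\lceil(2N+2)^{1/k}\rceil\ge2$. Put $s_L=1$ and $s_j=\delta s_{j+1}^2$ for $0\le j<L$. Then $s_0^2=\delta^k$, and each $s_j$ is a multiple of $s_0$.

The states are observed pairs $(q,j)$ with $q\in s_0\mathbb Z$, $|q|<2$, and $0\le j\le L$. A state is live if $|q|<1$ and $j<L$. Otherwise it is terminal and pays $q$. There is one action and no immediate reward. All payoffs lie in $[-2,2]$, and rescaling them to $[0,1]$ changes only $c$. The cloud has three models:

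- Model $+$ moves to $(q+s_j,0)$ with probability $\lambda$, and otherwise to $(q,0)$.
- Model $-$ moves to $(q-s_j,0)$ with probability $1-\lambda$, and otherwise to $(q,0)$.
- Model $0$ moves to $(q,j+1)$.

Repeating model $0$ gives Condition 1 with constants $(L,1)$. With $G=q$, every value equals $q$. Hence $U^\pi=q$.

Now take $G=q+1$. Put $\gamma=(1-\lambda)\delta/2\le1/4$ and
$$\varphi_n(q,j)=q+\gamma\,(1-q^2-s_j^2-ns_0^2).$$
We show that the value with $n$ periods left is at least $\varphi_n$. This holds for $n=0$ and at terminal states. At a live state, let $y_+,y_-,y_0$ be the expectations of $\varphi_{n-1}$ under the three models. Direct calculation gives
$$y_+-y_-=s_j(1-2\gamma q)+\gamma(1-2\lambda)s_j^2>0,$$
$$y_0-y_-\ge(1-\lambda)s_j(1-2\gamma q)-\gamma s_{j+1}^2\ge0 .$$
So $y_-$ is the minimum, and
$$H(y_m)\ge(1-\lambda)y_++\lambda y_-=q+\gamma\big(1-q^2-2\lambda(1-\lambda)s_j^2-ns_0^2\big)\ge\varphi_n(q,j).$$
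Monotonicity of $H$ completes the induction. At $(0,0)$, the lifetime value is 0, while the $N$-period value is at least
$$\gamma\big(1-(N+1)\delta^k\big)\ge\gamma/2\ge cN^{-1/k}.\qquad ∎$$
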